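\documentclass[onecolumn,amsmath,amssymb,11pt,a4paper]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\avg}[1]{\left\langle{#1}\right\rangle}

\begin{document}

\title{Imitation, non-reciprocity and the limit to diversity in stochastic evolutionary games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Strict imitation can keep several strategies alive forever in a finite population. We determine how many, up to logarithmic factors, in large random games. We consider $S$ strategies with unit self-competition and centred Gaussian interactions of standard deviation $\sigma$, where $\sigma$ decays at least as a power of $S$, and where the two interactions within a pair have a fixed correlation below one. With probability tending to one, the largest number of strategies that can coexist forever in a sufficiently large population is $\min(S,\sigma^{-2/3})$, up to powers of $\log S$. The same expression gives the typical stationary diversity of such a population in the limit of rare mutations. The threshold for coexistence of all strategies therefore lies at $\sigma=S^{-3/2+o(1)}$, far below May's threshold $S^{-1/2}$. If $\sigma$ is a small multiple of $S^{-1/2}$, the replicator equations retain a positive fraction of all strategies, but only $S^{1/3+o(1)}$ can coexist forever. Exactly reciprocal interactions of the same strength do allow a positive fraction to coexist forever.
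\end{abstract}

\maketitle

\section{Introduction}
How many strategies, or species, selection can maintain is a basic question of evolutionary dynamics. For deterministic models with $S$ species and random interactions of strength $\sigma$ much is known. This includes (i) May's stability threshold $\sigma\sim S^{-1/2}$ \cite{may}, (ii) the survival of a positive fraction of all species in replicator and Lotka--Volterra equations at this scale \cite{opper,galla06,bunin}, and (iii) the threshold $\sigma\sim(S\log S)^{-1/2}$ for an equilibrium to contain all species \cite{bizeul}. For the usual stochastic processes in finite populations the question has a trivial answer. Without mutation only one strategy remains in the end, and coexistence is a transient \cite{traulsen,claussen}.

Galla \cite{galla} observed that strict proportional imitation \cite{helbing,schlag}, in which players only copy strategies that do better than their own, is an exception. Its deterministic limit is the replicator equation, yet a finite population can be absorbed at a mixed equilibrium. He showed this for the Hawk--Dove game, and found it in simulations of a rock-paper-scissors game. Long-run fluctuations under a related rule have recently been studied for two strategies \cite{ramazi}. Galla's observation gives the question of diversity a non-trivial meaning in finite populations: how many strategies can coexist forever, and do the replicator equations predict this number?

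In the present paper we answer this for Gaussian random games with self-competition and weak interactions that are not exactly reciprocal. The number is $\min(S,\sigma^{-2/3})$ up to logarithms, and it can be much smaller than the deterministic prediction. Theorem \ref{thm:main} gives the precise statement. The exponent has a simple origin. Suppose the abundances of $k$ strategies oscillate with evenly spread phases. Individuals can then be handed on between strategies of almost equal payoff, and self-competition removes only a fraction of order $1/k$ of the amplitude per revolution. With well chosen phases the non-reciprocal interactions add a fraction of order $\sigma\sqrt k$. A finite population will sooner or later follow such a growing oscillation if one exists, which suggests a limit at $\sigma k^{3/2}\sim1$. Our two main tasks are to find such an oscillation in \emph{every} larger community, and to show that no sequence of imitation events does substantially better.

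Several ingredients come from elsewhere. The preparatory reduction to products of projections adapts arguments from the theory of desynchronised systems \cite{kozyakin} and of paracontracting matrices \cite{beyn,veb}, see also \cite{meshulam}. The norm in our stability estimate is a vector-valued version of the interpolation norms of Pisier and Xu \cite{pisier}. The damping $1/k$ of a rotating regular polygon is familiar from the work of Dmitriev and Dynkin on stochastic matrices \cite{dynkin}.

We proceed as follows. Sec.~\ref{sec:def} defines the model and states the main result. Sec.~\ref{sec:traps} relates coexistence to a linear stability property. We establish this property for small communities in Sec.~\ref{sec:stable}, and rule it out for large ones in Sec.~\ref{sec:unstable}. Sec.~\ref{sec:random} applies these results to random games. One longer construction is given in the Appendix.

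\section{General definitions}\label{sec:def}
\subsection{Strict imitation in finite populations}
A population of $N\geq2$ individuals is in a state $\bn=(n_1,\dots,n_S)$, where $n_i$ individuals play strategy $i$. For a payoff matrix $A=(a_{ij})$ the payoffs are, as in \cite{galla},
\be
\pi_i(\bn)=\frac{1}{N-1}\Big(\sum_ja_{ij}n_j-a_{ii}\Big).
\ee
A \emph{strict imitation process} is any continuous-time Markov chain in which one individual at a time changes from $i$ to $j$, at rates satisfying
\be
T_{i\to j}(\bn)>0\quad\Longleftrightarrow\quad n_in_j>0\ \mbox{ and }\ \pi_j(\bn)>\pi_i(\bn).
\ee
The process of \cite{galla} is the case $T_{i\to j}\propto n_in_j\max(\pi_j-\pi_i,0)$.

The \emph{support} of a state is the set of strategies present, and its \emph{diversity} $D(\bn)$ is their number. We call a closed communicating class of the chain a \emph{trap}. The process reaches a trap with probability one. Lost strategies do not return, so all states of a trap have the same support. Thus the sets of strategies that can survive as the final community are exactly the supports of traps. The internal absorbing states of \cite{galla} are traps consisting of one state. They require exact ties between payoffs, whereas larger traps do not.

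We will also consider the process \emph{with mutation}. Here, in addition, a uniformly chosen individual adopts a uniformly chosen one of the $S$ strategies, at total rate $\mu>0$. This chain is irreducible, and we write $p_\mu$ for its stationary distribution.

\subsection{Random games and the main result}
Throughout the paper
\be
A=-I+B,\qquad b_{ii}=0.
\ee
In the random model the pairs $(b_{ij},b_{ji})$, $i<j$, are independent centred Gaussian vectors with
\be
\avg{b_{ij}^2}=\avg{b_{ji}^2}=\sigma^2,\qquad \avg{b_{ij}b_{ji}}=\Gamma\sigma^2.
\ee
Interactions are exactly reciprocal for $\Gamma=1$. We put $\Lambda=\lceil\log_2S\rceil$.

\begin{theorem}\label{thm:main}
Fix $\Gamma\in[-1,1)$ and $\gamma>0$, and let $0<\sigma=\sigma(S)\leq S^{-\gamma}$. There are constants $c_-,c_+>0$, depending only on $\Gamma$, such that with
\be
k_-=\min\big(S,\lfloor c_-\sigma^{-2/3}\Lambda^{-4/3}\rfloor\big),\qquad k_+=c_+\sigma^{-2/3}\Lambda^4
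\ee
the random game has the following properties, for all strict imitation processes, with probability tending to one as $S\to\infty$.
\begin{enumerate}
\item[(a)] For every $N$, every trap has diversity at most $k_+$. Without mutation, at most $k_+$ strategies therefore survive, almost surely and from any initial state.
\item[(b)] There is an $N_0(A)$ such that for all $N\geq N_0(A)$ every non-empty set of at most $k_-$ strategies is the support of a trap.
\item[(c)] For all $N\geq N_0(A)$ and all $\varepsilon\in(0,1)$,
\be
\liminf_{\mu\to0}\ p_\mu\big(\varepsilon k_-<D\leq k_+\big)\geq1-\varepsilon.
\ee
\end{enumerate}
\end{theorem}

In particular, under these assumptions all $S$ strategies can coexist forever if $\sigma$ is below a constant times $S^{-3/2}\Lambda^{-2}$. They cannot if $\sigma$ is above a constant times $S^{-3/2}\Lambda^6$. For $\sigma$ proportional to $S^{-1/2}$, both $k_-$ and $k_+$ are $S^{1/3+o(1)}$.

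Sections \ref{sec:traps} to \ref{sec:unstable} concern one fixed game $A=-I+B$ with $k\geq2$ strategies, and we write $L=\lceil\log_2k\rceil$. Later this will be a subgame, that is a principal submatrix, of the random game. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the corresponding operator norm and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $c,C$ are absolute, and $C_A$ may depend on the game but not on $N$. All three may change from line to line.

\section{Traps and pairwise equilibration}\label{sec:traps}
\subsection{Definitions}
Let $E=\{z\in\RR^k:\sum_iz_i=0\}$, let $\Pi$ be the orthogonal projection onto $E$, and let $A_E$ be the restriction of $\Pi A$ to $E$. The letter $r$ always denotes a \emph{pair vector} $e_j-e_i$ with $i\neq j$. If both strategies are present, the move $\bn\to\bn+r$ is possible exactly when $r\cdot A\bn>0$. Put $d_r=-r\cdot Ar$. When $d_r>0$, the projection
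\be
P_rz=z+\frac{r\cdot Az}{d_r}\,r
\ee
shifts mass between the two strategies until their payoffs agree. An \emph{orbit} is a sequence $z_t=P_{r_t}z_{t-1}$ with $z_0\in E$, for an arbitrary choice of pair vectors $r_1,r_2,\dots$

We call the game \emph{pairwise stable} if all $d_r$ are positive, $A_E$ is invertible, and all orbits satisfy
\be\label{eq:length}
\sum_{t\geq1}|z_t-z_{t-1}|\leq C_A|z_0|.
\ee
We will use a theorem of Vladimirov, Elsner and Beyn \cite{veb}. It states that if the steps $z_t-z_{t-1}$ tend to zero along every trajectory generated by a finite set of matrices, then (\ref{eq:length}) holds with one constant for all trajectories.

A pairwise stable game has a unique $x^*\in\RR^k$ with $\sum_ix_i^*=1$ and $\Pi Ax^*=0$, which we call its equilibrium. Let $V(z)$ be the supremum of the lengths of the orbits starting at $z$. As a finite supremum of seminorms $V$ is a seminorm on $E$, and it is a norm because $A_E$ is invertible. By construction
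\be\label{eq:V}
V(P_rz)\leq V(z)-|P_rz-z|,
\ee
and by convexity
\be\label{eq:slope}
V(z+sr)\leq V(z)-s|r|\qquad\mbox{for }0\leq s\leq r\cdot Az/d_r.
\ee

\begin{lemma}\label{lem:basic}
Let $A$ be pairwise stable, and let $F$ be a subspace spanned by pair vectors.
\begin{enumerate}
\item[(i)] No non-zero $f\in F$ has $Af\perp F$. Every subgame is pairwise stable.
\item[(ii)] If $z\in E$ and $Az\perp F$, then $V(z)\leq V(z+f)$ for all $f\in F$.
\item[(iii)] There is a compact convex set $K\subset E$ containing $0$ such that $P_rK+r\subset K$ for all $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the $P_r$ with $r\in F$ are applied cyclically to $z$, the orbit converges by (\ref{eq:length}). Its limit $z'$ satisfies $z'\in z+F$ and $Az'\perp F$.

(i) If the bilinear form defined by $A$ is degenerate on $F$, there is a non-zero $g\in F$ with $g\cdot Af=0$ for all $f\in F$. Choose $z\in E$ with $g\cdot Az\neq0$. Then $0=g\cdot Az'=g\cdot Az$, a contradiction. For a subgame, take $F$ to be its own space $E$. Its orbits are orbits of the full game.

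(ii) By (i) the cyclic orbit started at $z+f$ converges to $z$, and $V$ does not increase along it.

(iii) Suppose the letters of a word $r_1\dots r_\tau$ span $F$. Apply the corresponding projections to $f\in F$, and let $\lambda$ be the length of the resulting path. The path meets the hyperplane $r\cdot Az=0$ of every letter $r$, so $|r\cdot Af|\leq C_A\lambda$. By (i) this gives $V(f)\leq C_A\lambda$. By (\ref{eq:V}) the word therefore contracts $V$ on $F$ by a factor $\theta<1$. There are only finitely many sets of letters, so one $\theta$ serves for all words.

Define the weight of the word as $\sum_tV(P_{r_\tau}\cdots P_{r_{t+1}}r_t)$. We show by induction on $\dim F$ that weights are bounded. Starting from its end, cut the word into shortest possible blocks spanning $F$. This leaves an initial block, possibly empty, of smaller span. Each of the other blocks has smaller span once its first letter is removed. The weights of the individual blocks are hence bounded by the induction hypothesis. In the weight of the whole word, the contribution of a block is multiplied by at most $\theta$ for each later block, and the geometric series converges.

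Now take for $K$ the closed convex hull of $0$ and of all vectors $\sum_tP_{r_\tau}\cdots P_{r_{t+1}}r_t$.
\end{proof}

\subsection{Relation to finite populations}
\begin{lemma}\label{lem:nec}
Suppose that for some $N$ there is a trap containing all $k$ strategies, in none of whose states two payoffs are equal. Then the transposed game $A^T$ is pairwise stable.
\end{lemma}

\begin{proof}
Take a state $\bn$ of the trap and a pair of strategies, and orient $r$ so that $r\cdot A\bn>0$. The move $r$ can be repeated within the trap until the payoff difference changes sign, and this must happen because the trap is finite. Hence $d_r>0$, and $P_r\bn$ lies strictly between two states $\bn'$ and $\bn'+r$ of the trap. Let $H$ be the convex hull of the trap. It follows that for some $\delta>0$ we have $P_rH\pm\delta r\subset H$ for all $r$. Iterating this, and subtracting the unperturbed sequence, we find
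\be
\delta\sum_t\pm P_{r_\tau}\cdots P_{r_{t+1}}r_t\in H-H
\ee
for all words and all choices of signs.

The adjoint of $P_r$ on $E$ is $P_r^*g=g+(r\cdot g/d_r)A_E^Tr$. Take the scalar product of the last display with $g_0\in E$, choose the signs optimally and reverse the word. This shows that every sequence $g_t=P_{r_t}^*g_{t-1}$ obeys
\be\label{eq:dual}
\sum_t|r_t\cdot g_{t-1}|\leq C'|g_0|,
\ee
where $C'$ depends only on the trap. In particular $g_t$ converges. If all pairs are used cyclically, the limit is orthogonal to every $r$ and so vanishes. All increments lie in the range of $A_E^T$, and hence so does the arbitrary vector $g_0$. Thus $A_E^T$ is invertible. Finally, if $z_t$ is an orbit of $A^T$, then $g_t=A_E^Tz_t$ is a sequence of the above kind, and $z_t-z_{t-1}=(r_t\cdot g_{t-1}/d_{r_t})r_t$. So (\ref{eq:dual}) gives (\ref{eq:length}).
\end{proof}

\begin{lemma}\label{lem:suff}
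Let $A$ be pairwise stable, and describe states by $z=\bn-Nx^*$.
\begin{enumerate}
\item[(i)] If all orbits from $z_0$ stay in the ball $|z|\leq\varrho$, then all states reachable from $z_0$ by imitation have $|z|\leq\varrho+C_A$. One may always take $\varrho=C_A|z_0|$.
\item[(ii)] In any trap containing all $k$ strategies, $|z|\leq C_A$.
\item[(iii)] If all $x_i^*$ are positive, such a trap exists for every sufficiently large $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $H$ be the convex hull of all points on orbits from $z_0$. The convex set $H+K$ contains $z_0$ and is invariant under $z\mapsto P_rz+r$. If $r\cdot Az>0$, then $z+r$ lies on the segment from $z$ to $P_rz+r$. Hence imitation never leaves $H+K$. The last statement follows from (\ref{eq:length}).

(ii) At the state of the trap that minimises $V$ we have $r\cdot Az<d_r$ for all $r$, since otherwise (\ref{eq:slope}) gives a move that lowers $V$. This state therefore has $|z|\leq C_A$, and all other states of the trap are reachable from it.

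(iii) Start within a bounded distance of $Nx^*$ and apply (i).
\end{proof}

\section{Coexistence in weakly interacting communities}\label{sec:stable}
\subsection{Stability under arbitrary sequences of equilibrations}
The constants of the previous section give no useful information on the dependence on $k$. The following estimate does, and we will see in Sec.~\ref{sec:unstable} that it is optimal up to the logarithm.

\begin{proposition}\label{prop:stable}
There is an absolute constant $c_0>0$ such that, if
\be\label{eq:small}
\beta:=\|B\|\leq\frac{c_0}{kL^{3/2}},
\ee
then $A$ is pairwise stable, and every orbit satisfies $|z_t|^2\leq|z_0|^2+\frac1{100}|z_0|_\infty|z_0|_1$.
\end{proposition}

For $B=0$ each projection replaces two coordinates by their average. We treat the interactions as a force acting on this averaging process, and estimate the response to the force and the feedback through $B$ separately.

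Fix a word $r_1\dots r_\tau$. For a sequence $f=(f_0,\dots,f_\tau)$ in $\RR^k$ set $f_{-1}=0$ and $\Delta f_t=f_t-f_{t-1}$, and define
\be
h(f)=\max_t|f_t|_\infty,\qquad\var(f)=\sum_{t=0}^\tau|\Delta f_t|_1,\qquad[f]=\sqrt{h(f)\var(f)}.
\ee
Let $\|f\|_*$ be the infimum of $\sum_a[f^{(a)}]$ over all finite decompositions $f=\sum_af^{(a)}$. This is a seminorm, and any seminorm bounded by $[\,\cdot\,]$ is also bounded by $\|\cdot\|_*$.

Let $O_t=I-\frac12r_tr_t^T$ be the averaging map of step $t$, and let $O_0=I$. The response $\Phi y$ to a sequence $y$ is the sequence
\be
(\Phi y)_t=O_t(\Phi y)_{t-1}+(I-O_t)y_t,\qquad 0\leq t\leq\tau.
\ee

\begin{lemma}\label{lem:response}
$\|\Phi y\|_*\leq k\|y\|_*$.
\end{lemma}

\begin{proof}
Write $\zeta=\Phi y$. Since $\Phi$ is linear, it is enough to show that $h(\zeta)\leq kh(y)$ and $\var(\zeta)\leq k\var(y)$.

For the first bound let $h(y)=1$, and write $\zeta(X)$ for the sum of the coordinates in a set $X$. We claim that $\zeta(X)\leq|X|(k-|X|)$ for all $X$ and at all times. A step on the pair $i,j$ does not affect sets containing both or neither of them, and it leaves $\zeta_i-\zeta_j=y_i-y_j\leq2$. If $i\in X$, $j\notin X$ and $|X|=n$, then after the step
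\begin{align}
2\zeta(X)&=\zeta(X\setminus\{i\})+\zeta(X\cup\{j\})+\zeta_i-\zeta_j\nonumber\\
&\leq(n-1)(k-n+1)+(n+1)(k-n-1)+2=2n(k-n).
\end{align}
This proves the claim by induction. As $\zeta_t\in E$, the cases $n=1$ and $n=k-1$ give $h(\zeta)\leq k-1$.

For the second bound we use the seminorm $G(w)=\sum_{i<j}|w_i-w_j|\leq(k-1)|w|_1$, which is a known Lyapunov function for pairwise averaging \cite{liu}. Averaging $w_i$ and $w_j$ removes the term $|w_i-w_j|$, and by convexity it does not increase the sum of the other terms. Thus
\be\label{eq:gini}
G(O_tw)\leq G(w)-|O_tw-w|_1.
\ee
Put $w_t=\zeta_t-y_t$ and $w_t'=w_{t-1}-\Delta y_t$. Then $w_t=O_tw_t'$ and $\Delta\zeta_t=O_tw_t'-w_t'$. Hence
\[
|\Delta\zeta_t|_1\leq G(w_{t-1})-G(w_t)+(k-1)|\Delta y_t|_1,
\]
and we sum over $t$, using $w_{-1}=0$.
\end{proof}

The quantity $[f]$ is built from the $\ell^1$ and $\ell^\infty$ norms, in which $B$ can be larger than $\beta$ by a factor $\sqrt k$. Passing to $\|\cdot\|_*$ replaces this factor by a power of the logarithm.

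\begin{lemma}\label{lem:feedback}
$\|Bf\|_*\leq C\beta L^{3/2}\|f\|_*$, where $(Bf)_t=Bf_t$.
\end{lemma}

\begin{proof}
We may assume $\beta=1$ and $h(f)=1$. With $v=\var(f)$, it suffices to show $\|Bf\|_*\leq CL^{3/2}\sqrt v$. We use a dyadic decomposition, as in the Rademacher--Menshov inequality.

Let $\lambda_t=\sum_{0\leq s\leq t}|\Delta f_s|_1$. For each integer $j$ divide the times $-1,\dots,\tau$ into cells of level $j$, according to the value of $\lfloor\lambda_t/2^j\rfloor$. These partitions are nested. Apart from the first cell there are at most $v/2^j$ cells of level $j$. Let $f^j$ be constant on each such cell, and equal there to the value of $f$ at the beginning of the cell. It vanishes on the first cell. We have
\be
f=(f-f^{-L})+\sum_{j=-L}^{L-1}(f^j-f^{j+1})+f^L.
\ee

The first term $g=f-f^{-L}$ has $|g_t|_1\leq1/k$ and $\var(g)\leq2v$. So $h(Bg)\leq1/k$ and $\var(Bg)\leq2\sqrt k\,v$, which gives $[Bg]\leq\sqrt{2v}$.

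Let $g$ be any of the other $2L+1$ terms, with $j=L$ for the last one. It is constant on the cells of level $j$ and zero on the first of them. Also $|g_t|_\infty\leq2$ and $|g_t|_1\leq2^{j+1}$, so $|Bg_t|^2\leq2^{j+2}$. List the coordinates of $Bg$ once for each cell other than the first. The list has at most $k2^Lv$ entries, each of modulus at most $2^{L/2+1}$, and the sum of their squares is at most $4v$.

We split $Bg$ into parts according to the size of these entries. The variation of a part is at most twice the sum of the moduli of its entries. The part with moduli at most $2^{-L}$ therefore has $[\,\cdot\,]^2\leq2k2^{-L}v\leq2v$. For the part with moduli in $(a/2,a]$, the quantity $[\,\cdot\,]^2$ is at most four times the sum of the squares of its entries. At most $CL$ dyadic values of $a$ are needed, and the Cauchy--Schwarz inequality gives $\|Bg\|_*\leq C\sqrt{Lv}$. Summing over the terms $g$ completes the proof.
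\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stable}]
Since $\beta<1$, all $d_r$ are positive and $A_E$ is invertible. Let $z=(z_0,\dots,z_\tau)$ be part of an orbit, and put $y=Bz$. For $t\geq1$ the step $\Delta z_t$ is parallel to $r_t$, and $r_t\cdot(z_t-y_t)=0$. This means that
\be
z=z^\circ+\Phi y,\qquad z_t^\circ=O_t\cdots O_1z_0.
\ee
We have $h(z^\circ)=|z_0|_\infty$, and (\ref{eq:gini}) gives $\var(z^\circ)\leq|z_0|_1+G(z_0)\leq k|z_0|_1$. By the two lemmas $\|\Phi y\|_*\leq Cc_0\|z\|_*$. For small $c_0$ we conclude that
\be
\|z\|_*\leq2\sqrt{k|z_0|_\infty|z_0|_1},
\ee
whatever the value of $\tau$. The seminorm $(\sum_t|\Delta f_t|^2)^{1/2}$ is at most $\sqrt2[f]$, and hence at most $\sqrt2\|f\|_*$. The steps of every orbit are therefore square summable, and (\ref{eq:length}) follows from the theorem of \cite{veb}.

For any two sequences, $|\sum_{t=1}^\tau g_t\cdot\Delta f_t|$ is at most $h(g)\var(f)$. Summation by parts shows that it is also at most $2h(f)\var(g)$. It is thus at most $\sqrt2[g][f]$, and by bilinearity at most $\sqrt2\|g\|_*\|f\|_*$. Along the orbit $|z_t|^2-|z_{t-1}|^2\leq2z_t\cdot\Delta z_t=2y_t\cdot\Delta z_t$. Hence
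\be
|z_\tau|^2-|z_0|^2\leq C\beta L^{3/2}\|z\|_*^2\leq Cc_0|z_0|_\infty|z_0|_1,
\ee
and we choose $c_0$ accordingly.
\end{proof}

\subsection{Invasion without extinction}
We now show that a single invader joins such a community with certainty, and displaces none of the resident strategies.

\begin{lemma}\label{lem:invade}
Assume (\ref{eq:small}) with $c_0$ a sufficiently small absolute constant. Then all $x_i^*$ are positive. Let $x'$ be the equilibrium of a subgame with $k-1$ strategies, or a vertex of the simplex if $k=2$, and fix $b>0$. For all sufficiently large $N$, no strategy is ever lost from a state that contains all $k$ strategies and lies within distance $b$ of $Nx'$ or of $Nx^*$.
\end{lemma}

\begin{proof}
Let $u$ and $u'$ be the uniform distributions on the $k$ and the $k-1$ strategies. From $x^*-u=\Pi Bx^*$ we get $|x^*-u|\leq2\beta/\sqrt k$. So $|x^*-u|_1\leq2\beta\leq2c_0/k$, which proves positivity. In the same way $|x'-u'|_1\leq2\beta$. Starting points near $Nx^*$ are covered by Lemma \ref{lem:suff}(i).

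Put $a=|u'-u|=(k(k-1))^{-1/2}\geq1/k$, and note that $|u'-u|_1=2/k$. For small $c_0$ and large $N$, a starting point near $Nx'$ has $|z_0|\leq1.01aN$ and $|z_0|_1\leq2.1aN$. By Proposition \ref{prop:stable} and Lemma \ref{lem:suff}(i), every reachable state $x=\bn/N$ satisfies
\be\label{eq:ball}
|x-u|\leq1.1a.
\ee
Strategy $i$ can only be lost from a state in which $x_i=1/N$ and some other strategy $j$ has a higher payoff. This requires $x_j<x_i+2\beta$, so that both $x_i$ and $x_j$ are below $0.01/k$. For $k=2$ this is impossible. For $k\geq3$ the other $k-2$ coordinates must make up the deficit, and
\be
|x-u|^2\geq\Big(\frac{0.99}k\Big)^2\Big(2+\frac4{k-2}\Big)=\frac{2\,(0.99)^2}{k(k-2)}>1.9a^2.
\ee
This contradicts (\ref{eq:ball}).
\end{proof}

\section{Loss of strategies in non-reciprocal games}\label{sec:unstable}
\subsection{Rotating configurations}
We now turn to the oscillation described in the introduction. Assume $\|B\|<1$ and put
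\be
M=(I-\Pi B\Pi)^{-1}-I.
\ee
The rows and columns of $M$ sum to zero. For $w\in E$ the vector $z=(I+M)w$ lies in $E$ and has $\Pi Az=-w$, so its payoffs are $-w$ up to a common constant.

Write $\omega(\phi)=(\cos\phi,\sin\phi)^T$. Given a partition of the strategies into $q$ classes of equal size, let $\omega_\ell=\omega(2\pi\ell/q)$. Let $\Omega$ be the $k\times2$ matrix whose $i$-th row is $\omega_\ell^T$ when $i$ belongs to class $\ell$.

\begin{lemma}\label{lem:rotate}
Let $R$ be a $2\times2$ matrix with $\|R\|\leq1/4$ and $\rho:=|R_{12}-R_{21}|/2>0$. Suppose that $q\geq30/\rho$, and that within each class the average of the rows of $M\Omega-\Omega R$ has length at most $\rho/10$. Then $A$ is not pairwise stable.
\end{lemma}

\begin{proof}
Write $I+R=H+\rho J$, where $J$ is a rotation by $\pm\pi/2$ and $H$ is symmetric with eigenvalues in $[\frac34,\frac54]$. Let $b(t)\in\RR^2$ be a non-zero solution of $\dot b=JHb$. It runs periodically round an ellipse $b\cdot Hb=\mbox{const}$. The vector $a=(I+R)\dot b$ satisfies
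\be
b\cdot a=-\rho\,b\cdot Hb\leq-\tfrac34\rho|b|^2,\qquad|a|\leq2|b|.
\ee
Consider the closed curve $z(t)=(I+M)\Omega b(t)$ in $E$. On it all strategies in class $\ell$ have the same payoff, namely $-\omega_\ell\cdot b$ up to a constant. The average of $\dot z$ over this class is $\omega_\ell\cdot a+\epsilon_\ell$, where $|\epsilon_\ell|\leq\rho|b|/8$. Since $\dot z\in E$ and $\sum_\ell\omega_\ell=0$, the errors $\epsilon_\ell$ sum to zero.

Except at finitely many times per period, different classes have different payoffs. Fix such a time, and let $1\leq n<q$. The $n$ classes of lowest payoff are the $n$ consecutive vertices of the polygon closest to the direction of $b$. Their vectors $\omega_\ell$ add up to $\hat\omega\sin(\pi n/q)/\sin(\pi/q)$, where $\hat\omega$ is a unit vector within an angle $\pi/q$ of $b$. We have
\be
\hat\omega\cdot a\leq\Big(-\frac34\rho+\frac{2\pi}q\Big)|b|\leq-\frac\rho2|b|,\qquad\frac{\sin(\pi n/q)}{\sin(\pi/q)}\geq\frac2\pi\min(n,q-n).
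\ee
The sum of the class averages of $\dot z$ over these $n$ classes is therefore at most $(\frac18-\frac1\pi)\rho|b|\min(n,q-n)$, which is negative. At every level of payoff, mass flows upwards.

Let $F$ be the span of the pair vectors within classes, and let $-c_n<0$ be the sum of $\dot z$ over the $n$ lowest classes. Let $r_n$ be a pair vector that moves mass from the $n$-th lowest class to the next one, so that $r_n\cdot Az>0$. Comparing class sums we see that $\dot z=f+\xi$, with $f\in F$ and $\xi=\sum_nc_nr_n$.

Suppose now that $A$ is pairwise stable. One-sided directional derivatives of the norm $V$ are sublinear in the direction. By (\ref{eq:slope}) the derivative at $z(t)$ in the direction $\xi$ is therefore negative. Since $Az(t+s)\perp F$, Lemma \ref{lem:basic}(ii) gives, as $s\downarrow0$,
\be
V(z(t+s))\leq V(z(t+s)-sf)=V(z(t)+s\xi)+o(s).
\ee
The periodic Lipschitz function $V(z(t))$ thus has a negative derivative almost everywhere, which is impossible.
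\end{proof}

As an example take $q=k\geq160$ and $b_{ij}=(2\eta/k)\sin(2\pi(i-j)/k)$, with $\eta=40/k$. Here $\|B\|=\eta$ and $B\Omega=\eta\Omega J$. So $M\Omega=\Omega R$ with $R=(I-\eta J)^{-1}-I$ and $\rho=\eta/(1+\eta^2)$, and the lemma applies. The factor $1/k$ in (\ref{eq:small}) can hence not be improved by more than the logarithm.

\subsection{Games without a built-in cycle}
A random game has no such cyclic structure. Moreover the population might settle on a highly untypical subgame. We therefore need a deterministic condition, weak enough to hold for all subgames of a given size at once.

\begin{proposition}\label{prop:unstable}
There is an absolute constant $C_0$ with the following property. Suppose that
\be
\|B\|\leq\beta\leq k^{-1/2},\qquad\|B-B^T\|_F\geq\alpha\sqrt k>0,
\ee
and that $k=qm$ with integers satisfying
\be\label{eq:qm}
C_0(\beta/\alpha)^4L^3\leq m\leq q,\qquad q\geq C_0\beta\sqrt L/\alpha^2.
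\ee
Then neither $A$ nor $A^T$ is pairwise stable.
\end{proposition}

The proof is given in the Appendix. We assign a random phase to each strategy, with a bias derived from the antisymmetric part of $M$. Sorting the strategies by phase then produces the classes required in Lemma \ref{lem:rotate}.

\section{Diversity in random games}\label{sec:random}
\subsection{The largest community that can coexist forever}
We first prove parts (a) and (b) of Theorem \ref{thm:main}. Write $B_X$ for the submatrix of $B$ on a set $X$ of strategies. For unit vectors $x,y$, the variable $x\cdot B_Xy$ is a centred Gaussian of variance at most $2\sigma^2$. The norm $\|B_X\|$ is at most twice the maximum of these variables over a net of $9^{|X|}$ unit vectors. A union bound over pairs from the net and over all $X$ shows that, with probability tending to one,
\be\label{eq:opnorm}
\|B_X\|\leq C_1\sigma\sqrt{|X|\Lambda}\qquad\mbox{for all }X,
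\ee
where $C_1$ is an absolute constant.

If $2\leq|X|\leq k_-$, then $\|B_X\|\,|X|\Lambda^{3/2}\leq C_1c_-^{3/2}$. For small $c_-$ all these subgames satisfy (\ref{eq:small}). They are pairwise stable by Proposition \ref{prop:stable}, and they have positive equilibria by Lemma \ref{lem:invade}. There are finitely many of them, and single strategies are trivially supports of traps. Lemma \ref{lem:suff}(iii) therefore proves (b).

For (a) take a large constant $C_2$, depending on $\Gamma$, and put
\be
m=\lceil C_2\Lambda^5\rceil,\qquad q=\lceil C_2\sigma^{-2/3}/\Lambda\rceil,\qquad k=qm.
\ee
For large $S$ we have $C_2^2\sigma^{-2/3}\Lambda^4\leq k\leq k_+$, with $c_+=4C_2^2$. If $k>S$ there is nothing to prove, so let $k\leq S$. For $|X|=k$, the quantity $\|B_X-B_X^T\|_F^2$ is $4(1-\Gamma)\sigma^2$ times a chi-squared variable with $k(k-1)/2$ degrees of freedom. It falls below $(1-\Gamma)\sigma^2k^2$ with probability at most $e^{-ck^2}$. There are at most $S^k$ sets $X$, and $k/\Lambda\to\infty$. With probability tending to one we may therefore use
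\be
\alpha=\sigma\sqrt{(1-\Gamma)k},\qquad\beta=C_1\sigma\sqrt{k\Lambda}
\ee
for all of them. Since $L\leq\Lambda$,
\be
(\beta/\alpha)^4L^3\leq\frac{C_1^4}{(1-\Gamma)^2}\Lambda^5,\qquad\frac{\beta\sqrt L}{\alpha^2}\leq\frac{C_1}{(1-\Gamma)C_2}\,\frac{\sigma^{-2/3}}\Lambda.
\ee
The lower bounds in (\ref{eq:qm}) thus hold if $C_2$ is large. The conditions $m\leq q$ and $\beta\leq k^{-1/2}$ hold for large $S$, because $\sigma\leq S^{-\gamma}$ and $\beta\sqrt k=O(\sigma^{1/3}\Lambda^{9/2})$. By Proposition \ref{prop:unstable}, no subgame of $A^T$ with $k$ strategies is pairwise stable.

If $n_i,n_j>0$, the difference $(A\bn)_i-(A\bn)_j$ is Gaussian with variance at least $\sigma^2(n_i^2+n_j^2-2\Gamma n_in_j)>0$. Almost surely, then, no two strategies that are present ever have equal payoffs, at any $N$. A trap with support $X$ would make $A_X^T$ pairwise stable by Lemma \ref{lem:nec}, and with it all its subgames by Lemma \ref{lem:basic}(i). Hence $|X|<k\leq k_+$, which proves (a).

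\subsection{Rare mutations}
For part (c) we use the standard reduction to an embedded chain, see e.g.\ \cite{fudenberg}. Let $\mathcal Q$ be the generator of the imitation process, let $\mathcal R=\lim_{t\to\infty}e^{t\mathcal Q}$, and let $\mathcal M$ be the transition matrix of one mutation. Then $p_\mu\mathcal Q+\mu p_\mu(\mathcal M-I)=0$. Since $\mathcal Q\mathcal R=0$, we have $p_\mu\mathcal M\mathcal R=p_\mu\mathcal R$. Any limit point $p$ of $p_\mu$ as $\mu\to0$ has $p\mathcal Q=0$, and so
\be\label{eq:embedded}
p=p\mathcal R=p\mathcal M\mathcal R.
\ee
Thus $p$ is carried by the traps, and $p(D>k_+)=0$ by (a).

Consider a state in a trap of diversity $d\leq k_-$. By Lemma \ref{lem:suff}(ii) it is within a bounded distance of $N$ times the equilibrium of its support, and this remains so after one mutation. We take $N_0(A)$ large enough for Lemma \ref{lem:invade} to apply in all subgames with at most $k_-$ strategies. With probability $d/S$ the mutant plays a resident strategy, and the diversity then stays at $d$. With probability $1-d/S$ it plays a new one. If $d<k_-$, the diversity then becomes $d+1$ and stays there.

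Write $P_d=p(D=d)$. For $d<k_-$, Eq.~(\ref{eq:embedded}) gives
\be
P_{d+1}\geq\Big(1-\frac dS\Big)P_d+\frac{d+1}SP_{d+1}.
\ee
It follows that $P_1\leq P_2\leq\dots\leq P_{k_-}$, and hence $p(D\leq\varepsilon k_-)\leq\varepsilon$. This completes the proof of Theorem \ref{thm:main}. Note that we needed no information on how many strategies are lost when a large community collapses.

\subsection{Comparison with replicator dynamics and with reciprocal games}
Let $\sigma=s/\sqrt S$ with fixed $0<s\leq1/6$, and let $\Gamma\in[-1,1]$. The symmetric and antisymmetric parts of $B$ have norms converging to $2s\sqrt{(1\pm\Gamma)/2}$. So $\|B\|\leq1/2$ with probability tending to one.

\begin{proposition}
If $\|B\|\leq1/2$, all interior solutions of the replicator equations $\dot x_i=x_i((Ax)_i-x\cdot Ax)$ converge to a point containing at least $S/9$ strategies. If $B$ is also symmetric, these strategies form the support of a trap for all sufficiently large $N$.
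\end{proposition}

\begin{proof}
The game is negative definite. It therefore has a unique Nash equilibrium $\hat x$, and this attracts all interior solutions \cite{hofbauer}. Comparison with the uniform distribution $u$ gives
\[
-\tfrac32|u||\hat x|\leq u\cdot A\hat x\leq\hat x\cdot A\hat x\leq-\tfrac12|\hat x|^2.
\]
Hence $|\hat x|^2\leq9/S$, and the support has at least $1/|\hat x|^2\geq S/9$ elements. If $A$ is symmetric, the $P_r$ are orthogonal projections for the scalar product defined by $-A$. The steps of every orbit are then square summable, so the subgame on the support of $\hat x$ is pairwise stable by \cite{veb}. Lemma \ref{lem:suff}(iii) now applies.
\end{proof}

At this interaction strength, the largest community that can coexist forever thus has size of order $S$ for $\Gamma=1$, and size $S^{1/3+o(1)}$ for every fixed $\Gamma<1$.

\section{Conclusions}
We have determined, up to logarithmic factors, how much diversity strict imitation can maintain forever in weakly interacting Gaussian games with self-competition. For fixed $\Gamma<1$ and sufficiently large populations the answer is $\min(S,\sigma^{-2/3})$, and rare mutations drive the population to a diversity of this order. The limit is invisible in the replicator equations, which may converge globally to a much richer community. The permanent coexistence found in \cite{galla} hence extends to games with many strategies, but there it depends on a far stronger property than deterministic stability.

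Our results concern the limit of long times at fixed population size, and in the case of mutation the subsequent limit $\mu\to0$. We have not estimated the time needed to reach the final community, nor the size $N_0(A)$. On bounded time intervals, proportional imitation in large populations is still described by the replicator equations. Without mutation we bound the final diversity from above and show that the bound is nearly attained by traps, but we do not identify the trap reached from a given initial state. The logarithmic gap between $k_-$ and $k_+$ also remains open.

\section*{Appendix}
We prove Proposition \ref{prop:unstable}. Its hypotheses are invariant under transposition, so it suffices to treat $A$. Since $\alpha\leq2\beta$, a large $C_0$ forces $k$ to be large, $\beta$ to be small and $m\geq L$.

We have $\|M\|\leq2\beta$. As $B$ has zero diagonal, the diagonal entries of $\Pi B\Pi$ are at most $3\beta/\sqrt k$ in modulus. Higher powers contribute at most $2\beta^2$, so
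\be\label{eq:diag}
|M_{ii}|\leq5\beta/\sqrt k.
\ee
The matrix $Y=M-M^T$ equals $(I+M)\Pi(B-B^T)\Pi(I+M)^T$. We have $\|\Pi(B-B^T)\Pi\|_F^2\geq k\alpha^2-8\beta^2\geq k\alpha^2/2$, and therefore $\|Y\|_F^2\geq k\alpha^2/4$.

\medskip\noindent\emph{Step 1: choice of a plane.} Let $\epsilon$ be a vector of independent random signs. The rows of $M$, $Y$ and $MY$ have lengths at most $2\beta$, $4\beta$ and $8\beta^2$. By Hoeffding's inequality, outside an event of probability at most $6k^{-3}$,
\be
|M\epsilon|_\infty\leq6\beta\sqrt L,\qquad|Y\epsilon|_\infty\leq12\beta\sqrt L,\qquad|MY\epsilon|_\infty\leq24\beta^2\sqrt L.
\ee
Also $\avg{|Y\epsilon|^2}=\|Y\|_F^2$ and $\avg{|Y\epsilon|^4}\leq3\|Y\|_F^4$. By the Paley--Zygmund inequality, $|Y\epsilon|^2\geq k\alpha^2/8$ with probability at least $1/12$. Fix an $\epsilon$ with all these properties.

Let $U$ be the $k\times2$ matrix with columns $u=\Pi\epsilon/4$ and $v=Y\epsilon/(24\beta\sqrt L)$, both of which lie in $E$. We regard the rows $U_i$ and $(MU)_i$ as vectors in $\RR^2$. They satisfy $|U_i|\leq1$ and $|(MU)_i|\leq C\beta\sqrt L$. Put $R=U^TMU/(2k)$. Then $\|R\|\leq\beta\leq1/4$, and
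\be\label{eq:rho}
\rho=\frac{|v\cdot Yu|}{4k}=\frac{|Y\epsilon|^2}{384k\beta\sqrt L}\geq\frac{c\alpha^2}{\beta\sqrt L}.
\ee

\medskip\noindent\emph{Step 2: random phases.} Draw independent angles $\phi_i\in[0,2\pi)$ with densities $(1+U_i\cdot\omega(\phi))/2\pi$. These densities add up to the constant $k/2\pi$, and $\avg{\omega(\phi_i)}=U_i/2$. With $\eta_j=\omega(\phi_j)-U_j/2$ we write
\begin{align}
g_i&:=\sum_jM_{ij}\omega(\phi_j)-R^T\omega(\phi_i)\nonumber\\
&=\Big[\tfrac12(MU)_i-R^T\omega(\phi_i)\Big]+M_{ii}\eta_i+\sum_{j<i}M_{ij}\eta_j+\sum_{j>i}M_{ij}\eta_j.\label{eq:g}
\end{align}
Fix an arc $\Theta$. Let $\chi_i$ be the indicator of $\phi_i\in\Theta$, and put
\[
p_i=\avg{\chi_i},\qquad\nu=\sum_ip_i=\frac{k|\Theta|}{2\pi},\qquad\kappa=\sqrt{\nu L}+L.
\]
We claim that, outside an event of probability at most $Ck^{-10}$,
\be\label{eq:arc}
\Big|\sum_i\chi_i-\nu\Big|\leq C\kappa,\qquad\Big|\sum_i\chi_ig_i\Big|\leq C\beta\sqrt L\,\kappa+\frac{C\beta}{\sqrt k}\sum_i\chi_i.
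\ee

We apply the following form of Freedman's inequality \cite{freedman} to each component. If martingale differences are bounded by $a$, and their conditional variances sum to at most $a^2\nu$, then their sum exceeds $Ca\kappa$ in modulus with probability at most $k^{-10}$. This gives the first bound in (\ref{eq:arc}) at once.

The products of $\chi_i$ with the square bracket in (\ref{eq:g}) are independent. They are bounded by $C\beta\sqrt L$ and have second moments at most $C\beta^2Lp_i$. Their means add up to zero, because $\sum_i(MU)_i=0$ and hence
\be
\frac12\sum_ip_i(MU)_i=\frac1{4\pi}\int_\Theta(MU)^TU\omega(\phi)\,d\phi=\frac k{2\pi}\int_\Theta R^T\omega(\phi)\,d\phi.
\ee
Their sum is therefore at most $C\beta\sqrt L\,\kappa$, with the required probability. By (\ref{eq:diag}) the diagonal terms give the last term in (\ref{eq:arc}).

In the two remaining sums write $\chi_i=(\chi_i-p_i)+p_i$. By Hoeffding's inequality all the vectors $\zeta_i=\sum_{j<i}M_{ij}\eta_j$ have length at most $C\beta\sqrt L$, outside an event of probability $k^{-10}$. Replace $\zeta_i$ by zero whenever it violates this bound. Since $\zeta_i$ depends only on earlier angles, the $(\chi_i-p_i)\zeta_i$ are martingale differences, and Freedman's inequality bounds their sum by $C\beta\sqrt L\,\kappa$. The terms with $j>i$ are treated in the reverse order. What is left is $\sum_j(\sum_{i\neq j}p_iM_{ij})\eta_j$. Its vector of coefficients has length at most $4\beta\sqrt\nu$, so Hoeffding's inequality bounds it by $C\beta\sqrt{\nu L}$. This proves (\ref{eq:arc}).

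\medskip\noindent\emph{Step 3: classes of equal size.} Divide the circle into $k^4$ equal cells. At most $k^8$ arcs are unions of cells, and the probability that two angles share a cell is at most $k^{-2}$. We can therefore fix angles that lie in distinct cells and satisfy (\ref{eq:arc}) for all these arcs. Sort the strategies by angle, and let class $\ell$ consist of those with ranks $(\ell-1)m+1,\dots,\ell m$.

Each class is exactly the set of strategies in one of our arcs. For that arc $|m-\nu|\leq C\kappa$, so $\nu\leq Cm$ and $\kappa\leq C\sqrt{mL}$. By (\ref{eq:arc}) the average of the $g_i$ over the class has length at most $C\beta L/\sqrt m$.

Applied to arcs beginning at $0$, the first bound in (\ref{eq:arc}) shows that the angle of rank $t$ is within $C\sqrt{L/k}$ of $2\pi t/k$. Since $q\geq\sqrt k$, it follows that $|\omega(\phi_i)-\omega_\ell|\leq C\sqrt{L/k}$ for $i$ in class $\ell$. Replacing each $\omega(\phi_i)$ by its $\omega_\ell$ turns the matrix with rows $g_i$ into $M\Omega-\Omega R$. The change has Frobenius norm at most $C\beta\sqrt L$, and so it alters each class average by at most $C\beta\sqrt{L/m}$.

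By (\ref{eq:qm}), every class average of the rows of $M\Omega-\Omega R$ thus has length at most
\be
\frac{C\beta L}{\sqrt m}\leq\frac C{\sqrt{C_0}}\,\frac{\alpha^2}{\beta\sqrt L}.
\ee
For large $C_0$, Eq.~(\ref{eq:rho}) shows that this is at most $\rho/10$, and also that $q\geq30/\rho$. Lemma \ref{lem:rotate} completes the proof.\qed

\end{document}
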